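# SHARP BOUNDS FOR THE MULTIVARIATE EIGENVALUES AT THE ABSOLUTE MAXIMUM CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chu showed that at a global maximizer of the maximal correlation problem each multivariate eigenvalue is at least the largest eigenvalue of the corresponding diagonal block. We extend this bound from one block to any $k$ of the $m$ blocks, for every symmetric matrix $A$. The extension involves an explicit constant $K_k=\frac12\ln k+O(1)$, which is optimal whenever $k<m$. Applying the one-block bound to each block gives only the constant $k$. For positive semidefinite $A$ and $m\ge2$, we prove that the diagonal matrix $\Lambda^*$ of multivariate eigenvalues at a global maximizer satisfies $A\preceq(m-1)\Lambda^*$, and that each eigenvalue of $A$ is at most $K_{m-1}$ times the corresponding eigenvalue of $\Lambda^*$. Both factors are optimal. In the same setting we give a restart test for critical points that satisfy the one-block bound. It either finds a better point or certifies that the current value is within a factor $4+\ln m$ of the maximum.

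*Key words and phrases.* Canonical correlation, multivariate eigenvalue problem, global maximizer, Lagrange multiplier, majorization.

## 1. Introduction

Canonical correlation analysis, introduced by Hotelling [6] and extended to several sets of variables by Horst [5], looks for linear combinations of groups of measurements that agree as closely as possible. With more than two groups the resulting optimization problem is NP-hard in general [9], and the usual iterations may stop at a point that is only locally optimal. It is therefore useful to know which properties distinguish a global solution.

Let $A=(A_{ij})\in\mathbb R^{n\times n}$ be symmetric and partitioned into $m\times m$ blocks of sizes $n_1,\dots,n_m$, and partition vectors in the same way. The maximal correlation problem (MCP) is
$$
\text{maximize } r(\mathbf x):=\mathbf x^\top A\mathbf x\quad\text{over}\quad \mathcal M:=\{\mathbf x:\|\mathbf x_i\|=1,\ i=1,\dots,m\}. \tag{1.1}
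$$
Its critical points are the solutions of the multivariate eigenvalue problem (MEP) [3],
$$
A\mathbf x=\Lambda\mathbf x,\qquad \mathbf x\in\mathcal M,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}. \tag{1.2}
$$
The numbers $\lambda_i$ are the multivariate eigenvalues, and their sum is $r(\mathbf x)$. Throughout, $\mathbf x^*$ is a global maximizer of (1.1) and $\Lambda^*$ is the associated matrix. We write $\sigma_j(\cdot)$ for the $j$-th largest eigenvalue and $\sigma_{\min}(\cdot)$ for the smallest. For a nonempty set $J\subseteq\{1,\dots,m\}$, the principal submatrix of $A$ formed by the blocks in $J$ is denoted by $A_J$.

The condition $A\preceq\Lambda$ is sufficient for a solution of (1.2) to be a global maximizer. Hanafi and ten Berge [4] proved that it is necessary when $m=2$ or when $A$ is entrywise positive, and that it is not necessary in general. Zhang, Liao and Sun [14] extended the necessity to nonnegative matrices. For arbitrary symmetric $A$, Zhang and Chu [13, Theorem 3.2] proved that
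$$
\lambda_i^*\ge\sigma_1(A_{ii}),\qquad i=1,\dots,m, \tag{1.3}
$$
and based a starting point strategy on this bound. They also showed that $\sigma_j(A)\le\sigma_j(\Lambda^*)$ for positive semidefinite $A$, under the additional hypothesis $A\preceq\Lambda^*$ [13, Theorem 3.5].

Later work includes an alternating variable method [15] and certificates for products of Stiefel manifolds [11]. Recently Wang and Xia [10] obtained $A\preceq\frac{d}{d-1}\Lambda$ at second-order critical points for the special matrices $A=Q\otimes I^{[d]}$ with $Q\succeq0$ and $d\ge2$. Results in the line of Yuan [12] bound the number of eigenvalues of the Lagrangian Hessian that have the wrong sign. Our concern is how large those eigenvalues can be, without structural assumptions on $A$.

Define
$$
d_j:=\sqrt{\lceil j/2\rceil}-\sqrt{\lceil j/2\rceil-1},\qquad K_k:=\sum_{j=1}^k d_j^2 . \tag{1.4}
$$
Thus $K_1=1$, $K_2=2$, $K_3=5-2\sqrt2$, and $1+\frac12\ln k\le K_k\le2+\frac12\ln k$. Our main result, Theorem 3.1, states that for every symmetric $A$ and every set $J$ of $k$ blocks,
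$$
\sigma_1(A_J-\Lambda_J^*)\le (K_k-1)\,\sigma_1(\Lambda_J^*-A_J). \tag{1.5}
$$
The case $k=1$ is (1.3). For larger $k$, (1.3) implies only (1.5) with $k$ in place of $K_k$. The constant $K_k$ is optimal for every $k<m$ and all block sizes.

For positive semidefinite $A$ and $m\ge2$, we then remove the hypothesis $A\preceq\Lambda^*$ from [13, Theorem 3.5] at the cost of the optimal factor $K_{m-1}$. In the same setting we prove $A\preceq(m-1)\Lambda^*$, again with the optimal factor. For $m=2$ both factors equal one, in agreement with [4].

The logarithm has a known source. Comparing a quadratic form on $0$–$1$ vectors with its eigenvalues costs a logarithmic factor, as in the work of Bollobás and Nikiforov [2], Bilu and Linial [1], and Lev [7]. We use that idea here. What has to be added is a treatment of blocks of size greater than one, where an eigenvector may make any angle with $\mathbf x_i^*$. Lemma 2.2 shows that these angles do not increase the constant in (1.5).

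Section 2 develops the optimality conditions and a family of test matrices. Section 3 contains the eigenvalue estimates and the proofs of their optimality. Section 4 turns the argument into a starting point strategy.

## 2. Optimality conditions

Let $(\Lambda,\mathbf x)$ solve the MEP and put $M:=A-\Lambda$. Since $M\mathbf x=0$ and $\mathbf y^\top\Lambda\mathbf y=r(\mathbf x)$ on $\mathcal M$, we have the identity [13, (2.10)]
$$
r(\mathbf y)-r(\mathbf x)=(\mathbf y-\mathbf x)^\top M(\mathbf y-\mathbf x),\qquad \mathbf y\in\mathcal M. \tag{2.1}
$$
Fix a set $J$ of blocks and weights $\theta_i>0$ for $i\in J$. Put $\Theta:=\operatorname{diag}\{\theta_iI^{[n_i]}\}_{i\in J}$ and $\theta(S):=\sum_{i\in S}\theta_i$. Suppose that a matrix $B$ with $p$ columns and row blocks $B_i$ satisfies
$$
M_J\succeq BB^\top-\Theta. \tag{2.2}
$$
For $\mathbf w\in\mathbb R^p$ define the trial point $\mathbf x(\mathbf w)\in\mathcal M$ by
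$$
\mathbf x_i(\mathbf w):=\frac{\theta_i\mathbf x_i+B_i\mathbf w}{\|\theta_i\mathbf x_i+B_i\mathbf w\|}\qquad(i\in J), \tag{2.3}
$$
keeping $\mathbf x_i$ unchanged if $i\notin J$ or if the denominator vanishes. Set
$$
\psi_i(\mathbf w):=2\left(\|\theta_i\mathbf x_i+B_i\mathbf w\|-\theta_i-\mathbf x_i^\top B_i\mathbf w\right).
$$
The Cauchy–Schwarz inequality gives $\psi_i\ge0$.

**Lemma 2.1.** *Under (2.2), $r(\mathbf x(\mathbf w))-r(\mathbf x)\ge\sum_{i\in J}\psi_i(\mathbf w)-\|\mathbf w\|^2$. In particular, if $r(\mathbf x(\mathbf w))\le r(\mathbf x)$, then*
$$
\sum_{i\in J}\psi_i(\mathbf w)\le\|\mathbf w\|^2. \tag{2.4}
$$
*At a global maximizer, (2.4) holds for all $\mathbf w$.*

*Proof.* Let $\Delta$ consist of the blocks $\Delta_i=\mathbf x_i(\mathbf w)-\mathbf x_i$, $i\in J$. Then $\|\Delta_i\|^2=-2\mathbf x_i^\top\Delta_i$. By (2.1) and (2.2),
$$
\begin{aligned}
r(\mathbf x(\mathbf w))-r(\mathbf x)&\ge\|B^\top\Delta\|^2-\sum_{i\in J}\theta_i\|\Delta_i\|^2\\
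&\ge2\mathbf w^\top B^\top\Delta-\|\mathbf w\|^2+2\sum_{i\in J}\theta_i\mathbf x_i^\top\Delta_i\\
&=2\sum_{i\in J}(\theta_i\mathbf x_i+B_i\mathbf w)^\top\Delta_i-\|\mathbf w\|^2 .
\end{aligned}
$$
By (2.3), $2(\theta_i\mathbf x_i+B_i\mathbf w)^\top\Delta_i=\psi_i(\mathbf w)$. □

We mostly use the case $p=1$, in which $B$ is a vector $\mathbf a$ and $\mathbf w$ is a scalar $t$. Write $b_i:=\|\mathbf a_i\|$ and $\mathbf x_i^\top\mathbf a_i=b_ic_i$ with $|c_i|\le1$. Then
$$
\psi_i(t)=2\left(\sqrt{\theta_i^2+2\theta_ib_ic_it+b_i^2t^2}-\theta_i-b_ic_it\right).
$$

**Lemma 2.2.** *Let $p=1$, suppose that (2.4) holds for all real $t$, and let $S\subseteq J$. Then:*

(a) $b_i^2\le\theta_i$ *for every* $i\in J$;

(b) $\sum_{i\in S}b_i\le\sqrt{2\theta(S)}$;

(c) *if all $\theta_i=1$ and $|S|=j$, then*
$$
\sum_{i\in S}b_i\le\sqrt{\lceil j/2\rceil}+\sqrt{\lfloor j/2\rfloor}=d_1+\dots+d_j .
$$

*Proof.* Since $\psi_i\ge0$, we may restrict the sum in (2.4) to any subset of $J$.

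(a) Assume $b_i>0$ and put $N(t)=\|\theta_i\mathbf x_i+t\mathbf a_i\|$. Expanding the square gives
$$
b_i^2t^2-(N(t)-\theta_i)^2=\theta_i\psi_i(t)\le\theta_it^2 .
$$
If $c_i\ne0$, take $t=-2\theta_ic_i/b_i$, for which $N(t)=\theta_i$. If $c_i=0$, then $N(t)-\theta_i=O(t^2)$, and we divide by $t^2$ and let $t\to0$.

(b) For $t\ge0$ the triangle inequality gives $\psi_i(t)+\psi_i(-t)\ge4(tb_i-\theta_i)$. Put $\beta=\sum_{i\in S}b_i$ and add (2.4) at $t=\beta$ and at $t=-\beta$. This yields $4(\beta^2-\theta(S))\le2\beta^2$, as required.

(c) For even $j$ this is (b), and for $j=1$ it is (a). Let $j=2l+1$ with $l\ge1$. Replacing $\mathbf a$ by $-\mathbf a$ if necessary, we may assume that $c_i\ge0$ for at least $l+1$ indices in $S$. For $t>0$ and $|c|\le1$ define
$$
E(c,t):=\frac{1+t-\sqrt{1-2ct+t^2}}{2t}.
$$
The function $u\mapsto u-\sqrt{1-2cu+u^2}$ is nondecreasing, and $b_i\le1$ by (a). Hence
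$$
\frac{b_i(1+c_i)}2-\frac{\psi_i(-t)}{4t}=\frac{1+b_it-\sqrt{1-2b_ic_it+b_i^2t^2}}{2t}\le E(c_i,t).
$$
In the same way, $\frac12b_i(1-c_i)-\psi_i(s)/(4s)\le E(-c_i,s)$ for $s>0$. Add the two inequalities, sum over $S$, and use (2.4) to get
$$
\sum_{i\in S}b_i\le\frac{t+s}4+\sum_{i\in S}G(c_i),\qquad G(c):=E(c,t)+E(-c,s). \tag{2.5}
$$

Choose $t=2\sqrt{l+1}$ and $s=2\sqrt l$. The function $G$ is convex on $[-1,1]$, with $G(1)=1/t$ and $G(-1)=1/s$. Moreover,
$$
G(0)=\frac1{1+t+\sqrt{1+t^2}}+\frac1{1+s+\sqrt{1+s^2}}\le\frac1{2t+1}+\frac1{2s+1}\le\frac1t .
$$
The last inequality is equivalent to $2(t-s)\le2-\frac1{t+1}$. This holds because $2(t-s)\le4(\sqrt2-1)<\frac53$ and $t\ge2$.

By convexity, $G\le1/t$ on $[0,1]$ and $G\le1/s$ on $[-1,1]$. Since $1/t<1/s$, (2.5) gives
$$
\sum_{i\in S}b_i\le\frac{t+s}4+\frac{l+1}t+\frac ls=\sqrt{l+1}+\sqrt l .\qquad\square
$$

To pass from partial sums to sums of squares we use a standard fact about weak majorization. If $f,g$ are bounded, nonnegative and nonincreasing on $(0,L]$, then
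$$
\int_0^uf\le\int_0^ug\ \text{ for all }u\in(0,L]\quad\Longrightarrow\quad\int_0^Lf^2\le\int_0^Lfg\le\int_0^Lg^2. \tag{2.6}
$$
Both inequalities follow by writing a nonincreasing function as a positive mixture of indicators of initial intervals. Step functions give the same statement for sequences.

The next lemma allows unequal weights and uses only finitely many trial points.

**Lemma 2.3.** *Let $p=1$ and $k=|J|\ge2$, and suppose that $b_i^2\le\theta_i$ for all $i\in J$. Order $J$ so that $b_i/\theta_i$ is nonincreasing, and let $t_j$ be the sum of the first $j$ numbers $b_i$. If (2.4) holds at $\pm t_1,\dots,\pm t_k$, then*
$$
\sum_{i\in J}\frac{b_i^2}{\theta_i}\le2+\frac12\ln\frac{\theta(J)}{2\theta_{\min}},\qquad\text{where }\theta_{\min}:=\min_{i\in J}\theta_i .
$$

*Proof.* Divide $(0,\theta(J)]$ into consecutive intervals of lengths $\theta_i$, and let $f=b_i/\theta_i$ on the $i$-th interval. The proof of Lemma 2.2(b) shows that $\int_0^uf\le\sqrt{2u}$ at the division points. By concavity of the square root, this holds for all $u$.

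Also $f\le\theta_{\min}^{-1/2}$. Therefore $\int_0^uf\le\int_0^ug$, where $g(u)=\theta_{\min}^{-1/2}$ for $u\le2\theta_{\min}$ and $g(u)=(2u)^{-1/2}$ for larger $u$. Now apply (2.6). □

All our optimality claims come from one family of matrices. Let $\mathbf e$ denote the first coordinate vector of a block.

**Lemma 2.4.** *Let $k<m$ and $J=\{1,\dots,k\}$, with arbitrary block sizes. Suppose that $\theta_i>0$ and $\boldsymbol\alpha_i\in\mathbb R^p$ satisfy*
$$
\Big\|\sum_{i\in S}\boldsymbol\alpha_i\Big\|^2\le\theta(S)\qquad\text{for all }S\subseteq J. \tag{2.7}
$$
*Let $\varepsilon>0$ and $T>\theta(J)/\varepsilon$. With $\eta_i:=\mathbf e^\top\mathbf y_i$, define the symmetric matrix $A$ by*
$$
\mathbf y^\top A\mathbf y=\Big\|\sum_{i\in J}(\eta_i-\eta_m)\boldsymbol\alpha_i\Big\|^2+2\eta_m\sum_{i\in J}\theta_i\eta_i+\varepsilon\sum_{i\in J}\theta_i\|\mathbf y_i\|^2+T\sum_{i\notin J}\|\mathbf y_i\|^2 .
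$$
*Then $A$ is positive definite, and the point with all blocks equal to $\mathbf e$ is a global maximizer. At this point,*
$$
\Lambda_J^*=(1+\varepsilon)\Theta,\qquad\lambda_m^*=T+\theta(J),\qquad A_J=BB^\top+\varepsilon\Theta,\quad\text{where }B_i=\mathbf e\boldsymbol\alpha_i^\top .
$$

*Proof.* Positive definiteness follows by completing squares in the last three terms.

On $\mathcal M$ the last two terms are constant. The sum of the first two is convex in each of $\eta_1,\dots,\eta_k,\eta_m$ separately, so its maximum over $[-1,1]^{k+1}$ is attained at a vertex. By symmetry we may take $\eta_m=1$. If $S$ is the set of $i\in J$ with $\eta_i=-1$, the value at that vertex is
$$
4\Big\|\sum_{i\in S}\boldsymbol\alpha_i\Big\|^2+2\theta(J)-4\theta(S)\le2\theta(J),
$$
with equality for $S=\emptyset$. The stated formulas follow by differentiating the form and by restricting it to the blocks in $J$. □

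## 3. Estimates of the multivariate eigenvalues at a global maximizer

We first record the size of $K_k$. For $l\ge2$,
$$
\frac14\ln\frac{l+1}l\le\frac1{4l}\le\big(\sqrt l-\sqrt{l-1}\big)^2\le\frac14\ln\frac l{l-1},
$$
where the last step is the Cauchy–Schwarz inequality applied to $\int_{l-1}^l(2\sqrt u)^{-1}du$. Summing gives $2+\frac12\ln\frac k4\le K_k\le2+\frac12\ln\frac k2$ for $k\ge2$. In particular,
$$
1+\tfrac12\ln k\le K_k\le2+\tfrac12\ln k\qquad(k\ge1). \tag{3.1}
$$

The main theorem requires no definiteness assumption.

**Theorem 3.1.** *Let $A$ be symmetric and let $\mathbf x^*$ be a global maximizer of (1.1). For every set $J$ of $k\ge1$ blocks,*
$$
\sigma_1(A_J-\Lambda_J^*)\le(K_k-1)\,\sigma_1(\Lambda_J^*-A_J), \tag{3.2}
$$
*and consequently*
$$
\max_{i\in J}\lambda_i^*\ge\frac1{K_k}\,\sigma_1(A_J)+\Big(1-\frac1{K_k}\Big)\sigma_{\min}(A_J). \tag{3.3}
$$
*If $k<m$, then for any block sizes there is a positive definite $A$ for which equality holds in both, and for which both fail if $K_k$ is replaced by a smaller positive constant (for $k=1$, we take $n_i\ge2$, $i\in J$, in this last assertion).*

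*Proof.* Let $\theta>0$ satisfy $M_J\succeq-\theta I$, where $M=A-\Lambda^*$. We claim that
$$
\sigma_1(M_J)+\theta\le K_k\theta. \tag{3.4}
$$
By scaling $A$ we may assume $\theta=1$. Since $M_J+I\succeq0$, a suitably scaled top eigenvector $\mathbf a$ satisfies $M_J+I\succeq\mathbf a\mathbf a^\top$ and $\|\mathbf a\|^2=\sigma_1(M_J)+1$. Thus (2.2) holds with $\Theta=I$.

By Lemmas 2.1 and 2.2(c), the sum of the $j$ largest numbers $b_i$ is at most $d_1+\dots+d_j$. The sequence $(d_j)$ is nonincreasing, so (2.6) gives $\|\mathbf a\|^2=\sum b_i^2\le K_k$. This proves (3.4).

If $\sigma_1(-M_J)>0$, take $\theta=\sigma_1(-M_J)$ in (3.4) to obtain (3.2). Otherwise $M_J\succeq0$, and letting $\theta\downarrow0$ shows that $M_J=0$. So (3.2) holds in this case too.

Put $\lambda=\max_{i\in J}\lambda_i^*$. Then $\sigma_1(A_J)-\lambda\le\sigma_1(M_J)$ and $\sigma_1(-M_J)\le\lambda-\sigma_{\min}(A_J)$. Substituting these in (3.2) gives (3.3).

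For optimality, relabel the blocks so that $J=\{1,\dots,k\}$, and apply Lemma 2.4 with
$$
p=1,\qquad\theta_i=1,\qquad\alpha_i=(-1)^id_i. \tag{3.5}
$$
The terms of each sign have absolute values $\sqrt l-\sqrt{l-1}$, $l=1,2,\dots$. Hence any $j$ terms of one sign sum to at most $\sqrt j$ in absolute value, and (2.7) follows. We obtain
$$
A_J=\mathbf a\mathbf a^\top+\varepsilon I,\qquad\Lambda_J^*=(1+\varepsilon)I,\qquad\|\mathbf a\|^2=K_k .
$$
When $A_J$ has order at least two, the extreme eigenvalues of $M_J$ are $K_k-1$ and $-1$, and those of $A_J$ are $K_k+\varepsilon$ and $\varepsilon$. Equality then holds in (3.2) and (3.3), and both fail for a smaller constant. When $A_J$ has order one, $M_J=0$ and equality is immediate. □

For $k=1$, both (3.2) and (3.3) reduce to (1.3). Conversely, suppose that only (1.3) is known and that $M_J\succeq-\theta I$. Then $M_J+\theta I$ is positive semidefinite with diagonal blocks at most $\theta I$, which gives (3.4) with the constant $k$. Since $K_k<k$ for $k\ge3$, Theorem 3.1 is stronger from three blocks onward. The next example shows that linear growth cannot be avoided by combining (1.3) with local optimality.

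**Example 1.** Let $m\ge6$ be even. Put $\mathbf x_i=\mathbf e$ and $\mathbf a_i=(-1)^i\sqrt{1-2/m}\,\mathbf e$, and let
$$
A=\tfrac1m\mathbf x\mathbf x^\top+\mathbf a\mathbf a^\top .
$$
Then $(I,\mathbf x)$ solves the MEP, and (1.3) holds strictly because $\sigma_1(A_{ii})=1-1/m$. On the tangent space of $\mathcal M$ the matrix $A-I$ acts as $-I$, so $\mathbf x$ is a strict local maximizer. By (2.1), no change of a single block improves it.

However, $\sigma_1(A)=m-2>K_m$, so (3.3) with $J=\{1,\dots,m\}$ shows that $\mathbf x$ is not a global maximizer. In fact $r(\mathbf x)=m$, whereas the maximum $m(m-2)$ is attained at the point with blocks $(-1)^i\mathbf e$.

We can now compare the whole spectra of $A$ and $\Lambda^*$ without assuming $A\preceq\Lambda^*$.

**Theorem 3.2.** *Let $A$ be positive semidefinite, let $m\ge2$, and let $\mathbf x^*$ be a global maximizer. Then*
$$
\sigma_j(A)\le K_{m-1}\,\sigma_j(\Lambda^*),\qquad j=1,\dots,n. \tag{3.6}
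$$
*For any $m\ge2$ and any block sizes, $K_{m-1}$ is the smallest constant for which this holds for all such $A$ and all $j$.*

*Proof.* Put $\lambda=\sigma_j(\Lambda^*)$, which is nonnegative by (1.3), and let $J=\{i:\lambda_i^*\le\lambda\}$. The blocks outside $J$ have total size at most $j-1$. Cauchy interlacing and (3.3) give
$$
\sigma_j(A)\le\sigma_1(A_J)\le K_{|J|}\lambda .
$$
This proves (3.6) unless $J$ contains all the blocks and $\lambda>0$. In that case scale $A$ so that $\lambda=1$, and hence $\Lambda^*\preceq I$. We must show that $\sigma_1(A)\le K_{m-1}$. For $m=2$ this follows from $A\preceq\Lambda^*$, which is proved in [4] and again in Theorem 3.4 below.

Let $m\ge3$ and choose $\mathbf a$ with $A\succeq\mathbf a\mathbf a^\top$ and $\|\mathbf a\|^2=\sigma_1(A)$. Then (2.2) holds with $\Theta=I$, so Lemma 2.2(c) applies. Take $\mathbf y\in\mathcal M$ with $\mathbf y_i^\top\mathbf a_i=b_i$ for all $i$. Then
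$$
\Big(\sum_ib_i\Big)^2\le r(\mathbf y)\le\sum_i\lambda_i^*\le m\le(d_1+\dots+d_{m-1})^2 .
$$
The partial sums of the decreasingly ordered $b_i$ are therefore bounded by those of $(d_1,\dots,d_{m-1},0)$. By (2.6), $\|\mathbf a\|^2\le K_{m-1}$.

For optimality, use Lemma 2.4 with (3.5) and $k=m-1$, and put $j=n_m+1$. As $T\to\infty$, exactly $n_m$ eigenvalues of $A$ tend to infinity and the others tend to those of $A_J$. Thus $\sigma_j(A)\to K_{m-1}+\varepsilon$, while $\sigma_j(\Lambda^*)=1+\varepsilon$ for large $T$. Now let $\varepsilon\to0$. □

Only a few eigenvalues can come close to the bound in Theorem 3.1. To show this, we average (2.4) over a Gaussian vector. Gaussian averaging is familiar from the analysis of semidefinite relaxations [8], and random normalized perturbations are also used in [10].

**Theorem 3.3.** *Let $A$ be symmetric, let $\mathbf x^*$ be a global maximizer, and let $J$ be a set of $k$ blocks. If $\theta>0$ and $A_J-\Lambda_J^*\succeq-\theta I$, then*
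$$
\frac1p\sum_{j=1}^p\sigma_j(A_J-\Lambda_J^*)\le\Big(3+\frac12\ln\frac kp\Big)\theta,\qquad p=1,\dots,k. \tag{3.7}
$$
*If $k<m$, then for each such $p$ and any block sizes there is a positive definite $A$ that satisfies the hypothesis with $\theta=1$ and has $\sigma_p(A_J-\Lambda_J^*)\ge\frac12\ln\lfloor k/p\rfloor$.*

*Proof.* Scale so that $\theta=1$. Let the columns of $B$ be orthogonal eigenvectors of $M_J$ with squared lengths $1+\sigma_j(M_J)$, $j\le p$. Then (2.2) holds with $\Theta=I$. Put $\mathbf g_i=B_i^\top\mathbf x_i^*$ and $\gamma_i=\|\mathbf g_i\|$.

Near zero,
$$
\psi_i(\mathbf w)=\|B_i\mathbf w\|^2-(\mathbf g_i^\top\mathbf w)^2+O(\|\mathbf w\|^3).
$$
Taking the trace of the quadratic terms in (2.4) gives $\|B\|_F^2-\sum\gamma_i^2\le p$, that is,
$$
\sum_{j=1}^p\sigma_j(M_J)\le\sum_{i\in J}\gamma_i^2. \tag{3.8}
$$

Since $\|\mathbf x_i^*+B_i\mathbf w\|\ge|1+\mathbf g_i^\top\mathbf w|$, we also have $\psi_i(\mathbf w)\ge4(-\mathbf g_i^\top\mathbf w-1)_+$. When $\gamma_i>0$, the choice $\mathbf w=-2\mathbf g_i/\gamma_i$ in (2.4) shows that $\gamma_i\le1$. Next take $\mathbf w$ Gaussian with mean zero and covariance $s^{-2}I$, and average (2.4). With $Z$ a standard normal variable, this gives
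$$
F(s):=\sum_{i\in J}\mathbb E(\gamma_i|Z|-s)_+\le\frac p{2s},\qquad s>0 .
$$

We have $\sum\gamma_i^2=2\int_0^\infty F(s)\,ds$. Split the integral at $s_0=\sqrt{p/k}$ and at $1$. The function $F$ is $k$-Lipschitz, so
$$
2\int_0^{s_0}F\le2s_0F(s_0)+ks_0^2\le2p,\qquad 2\int_{s_0}^1F\le\frac p2\ln\frac kp .
$$
For the last part, let $\varphi$ be the standard normal density and let $h>0$. Integration by parts gives
$$
h\int_0^\infty u^2\varphi(h+u)\,du\le\int_0^\infty u^2(h+u)\varphi(h+u)\,du=2\int_0^\infty u\varphi(h+u)\,du .
$$
With $h=1/\gamma_i$, this says that $\mathbb E(\gamma_i|Z|-1)_+^2\le2\gamma_i^2\,\mathbb E(\gamma_i|Z|-1)_+$. Hence
$$
2\int_1^\infty F=\sum_{i\in J}\mathbb E(\gamma_i|Z|-1)_+^2\le2F(1)\le p .
$$
Adding the three estimates and using (3.8) proves (3.7).

For the lower bound, choose $p$ disjoint subsets of $J$ of size $q=\lfloor k/p\rfloor$. On the $j$-th subset, let the $\boldsymbol\alpha_i$ be the first $q$ numbers in (3.5) times the $j$-th coordinate vector of $\mathbb R^p$. Let the remaining $\boldsymbol\alpha_i$ be zero and all $\theta_i=1$. Then (2.7) holds, and Lemma 2.4 gives $M_J=BB^\top-I$ with $B^\top B=K_qI$. By (3.1), $\sigma_p(M_J)=K_q-1\ge\frac12\ln q$. □

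Thus, for $k<m$, the coefficient of $\theta$ in (3.7) is optimal up to an additive constant less than $3.35$, uniformly in $k$ and $p$.

The last estimate of this section measures the failure of the condition $A\preceq\Lambda^*$ in the semidefinite order itself.

**Theorem 3.4.** *Let $A$ be positive semidefinite, let $m\ge2$, and let $\mathbf x^*$ be a global maximizer. Then*
$$
A\preceq(m-1)\Lambda^*, \tag{3.9}
$$
*and the factor $m-1$ is optimal for any block sizes. If $\lambda_{\min}^*:=\min_i\lambda_i^*>0$, then also*
$$
A\preceq\Big(2+\frac12\ln\frac{r(\mathbf x^*)}{2\lambda_{\min}^*}\Big)\Lambda^*. \tag{3.10}
$$
*No bound of the form (3.10) with constants independent of $m$ holds with a coefficient smaller than $\frac12$ in front of the logarithm.*

*Proof.* We omit the stars. Adding $\varepsilon I$ to $A$ adds $\varepsilon I$ to $\Lambda$ and preserves the maximizers. By a limit argument, we may therefore assume that all $\lambda_i>0$. Scale so that $\sum\lambda_i=1$.

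Let $\mu$ be the largest eigenvalue of $\Lambda^{-1}A$. Choose $\mathbf v$ with $A\mathbf v=\mu\Lambda\mathbf v$ and $\mathbf v^\top\Lambda\mathbf v=1$, and put $\mathbf a=\sqrt\mu\,\Lambda\mathbf v$. Then
$$
A\succeq\mathbf a\mathbf a^\top,\qquad\mu=\sum_i\|\mathbf a_i\|^2/\lambda_i .
$$
Lemmas 2.1, 2.2(a) and 2.3, applied with $\Theta=\Lambda$, give (3.10).

To prove (3.9), assume $\mu>1$. Since $\mathbf x$ is an eigenvector of $\Lambda^{-1}A$ with eigenvalue $1$, we have $\mathbf x^\top\mathbf a=0$ and $A\succeq\Lambda\mathbf x\mathbf x^\top\Lambda+\mathbf a\mathbf a^\top$. For $\mathbf y\in\mathcal M$ and real $t$, it follows that
$$
\big(\mathbf y^\top(\Lambda\mathbf x+t\mathbf a)\big)^2\le(1+t^2)\,r(\mathbf y)\le1+t^2 .
$$
Let $z_i$ be the complex number with modulus $\|\mathbf a_i\|$, real part $\mathbf x_i^\top\mathbf a_i$, and imaginary part $s_i\ge0$. Maximizing over $\mathbf y$ gives
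$$
\sum_i|\lambda_i+tz_i|\le\sqrt{1+t^2},\qquad\sum_i\operatorname{Re}z_i=0. \tag{3.11}
$$

Fix $i$, and write $\lambda=\lambda_i$ and $z'=\sum_{j\ne i}z_j$. Define
$$
U=\Big|1+\frac{tz_i}\lambda\Big|,\qquad V=\Big|1+\frac{tz'}{1-\lambda}\Big|,\qquad H=\frac{|z_i|^2}\lambda+\frac{|z'|^2}{1-\lambda}.
$$
By (3.11) and the triangle inequality,
$$
\lambda U+(1-\lambda)V\le\sqrt{1+t^2},\qquad\lambda U^2+(1-\lambda)V^2=1+Ht^2 .
$$
Therefore $(H-1)t^2\le\lambda(1-\lambda)(U-V)^2$.

Now $U^2-V^2=t(\kappa_0+\kappa_1t)$ for real constants $\kappa_0,\kappa_1$. If both are nonzero, then $U=V$ at some $t\ne0$. If $\kappa_0=0$, then $U-V=O(t^2)$ as $t\to0$. If $\kappa_1=0$, then $U-V$ stays bounded as $t\to\infty$. In each case $H\le1$.

Multiply this inequality by $1-\lambda_i$ and use $\operatorname{Re}z'=-\operatorname{Re}z_i$. The result is
$$
\frac{|z_i|^2}{\lambda_i}\le1-\lambda_i+s_i^2-\Big(\sum_{j\ne i}s_j\Big)^2\le1-\lambda_i+s_i^2-s_{i+1}^2,
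$$
with indices taken cyclically. Summing over $i$ gives $\mu\le m-1$.

It remains to prove the two optimality claims. In Lemma 2.4 with $p=1$ and $k=m-1$, any factor $C$ with $A\preceq C\Lambda^*$ must satisfy
$$
C\ge\sigma_1\big((\Lambda_J^*)^{-1}A_J\big)=\frac{\sum_i\alpha_i^2/\theta_i+\varepsilon}{1+\varepsilon}. \tag{3.12}
$$
For (3.9), take $\theta_i=R^i$ and $\alpha_i=\sqrt{L_i}-\sqrt{L_{i-1}}$, where $L_i=\theta_1+\dots+\theta_i$ and $L_0=0$. For $i\in S$, concavity gives
$$
\alpha_i\le\sqrt{\theta(S\cap[1,i])}-\sqrt{\theta(S\cap[1,i-1])},
$$
and summing proves (2.7). As $R\to\infty$ and $\varepsilon\to0$, the right side of (3.12) tends to $m-1$.

For (3.10), take (3.5) and $T=2k/\varepsilon$, with $\varepsilon$ fixed and $k\to\infty$. Then $r(\mathbf x^*)/\lambda_{\min}^*=O(k)$, while (3.12) and (3.1) give $C\ge(\ln k)/(2+2\varepsilon)$. Since $\varepsilon$ is arbitrary, the coefficient $\frac12$ cannot be reduced. □

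## 4. Starting point strategy

When a solution of the MEP violates (1.3), the strategy of [13, Section 4] improves it by changing one block. Example 1 shows that this strategy can stop at a value smaller than the maximum by a factor $m-2$. The trial points (2.3) change all blocks together, and they give a further test for points that already satisfy (1.3).

**Algorithm 1.** A restart test for the MCP.

Given $A\succeq0$ with $A\ne0$, and a solution $(\Lambda,\mathbf x)$ of the MEP with $\lambda_i\ge\sigma_1(A_{ii})$ for all $i$:

1. Set $\theta_i=\lambda_i+r(\mathbf x)/m$ for $i=1,\dots,m$.
2. Compute the largest eigenvalue $\mu$ of $A\mathbf v=\mu\Theta\mathbf v$ and an eigenvector with $\mathbf v^\top\Theta\mathbf v=1$. Set $\mathbf a=\sqrt\mu\,\Theta\mathbf v$.
3. Order the blocks so that $\|\mathbf a_i\|/\theta_i$ is nonincreasing. Let $t_j$ be the sum of the first $j$ numbers $\|\mathbf a_i\|$.
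4. Evaluate $r$ at the $2m$ points $\mathbf x(\pm t_j)$ given by (2.3) with $B=\mathbf a$. If one of them is better than $\mathbf x$, return it as a new starting point.

**Theorem 4.1.** *Let $m\ge2$. Under the assumptions of Algorithm 1, either the algorithm returns a point with a strictly larger objective value, or*
$$
\max_{\mathbf y\in\mathcal M}r(\mathbf y)\le(4+\ln m)\,r(\mathbf x).
$$

*Proof.* The assumptions give $\lambda_i\ge0$ and $r(\mathbf x)>0$. Hence $\theta_i\ge r(\mathbf x)/m>0$ and $\sum\theta_i=2r(\mathbf x)$. Since $A\succeq\mathbf a\mathbf a^\top$ and $\Lambda\preceq\Theta$, condition (2.2) holds. Also $\|\mathbf a_i\|^2\le\sigma_1(A_{ii})\le\theta_i$.

If no trial point is better than $\mathbf x$, then Lemmas 2.1 and 2.3 give
$$
\mu=\sum_i\|\mathbf a_i\|^2/\theta_i\le2+\tfrac12\ln m .
$$
Finally, $A\preceq\mu\Theta$ implies $r(\mathbf y)\le2\mu\,r(\mathbf x)$ for all $\mathbf y\in\mathcal M$. □

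The test costs one extreme eigenpair and $2m$ evaluations of $r$. Semidefinite programming gives a constant approximation ratio for problems of this type [8], so Theorem 4.1 is not meant to compete with it. Its purpose is to attach a guarantee to the restart approach of [13]. We do not bound the number of restarts.

**Example 2.** At the point $\mathbf x$ of Example 1 we have $\Theta=2I$, and step 2 returns the vector $\mathbf a$ of that example, up to sign. Since $t_m\|\mathbf a_i\|=m-2>2$, the trial point $\mathbf x(t_m)$ has blocks $(-1)^i\mathbf e$, up to a common sign. A single test therefore moves from a strict local maximizer satisfying (1.3) to a global maximizer.

## 5. Conclusions

The bound $\lambda_i^*\ge\sigma_1(A_{ii})$ is the first member of a family of inequalities, one for each number $k$ of blocks, valid for all symmetric matrices. For $k<m$ the best constant in this family is $K_k$, whatever the block sizes, and it grows like $\frac12\ln k$. For positive semidefinite matrices and $m\ge2$, the condition $A\preceq\Lambda^*$ can fail by a factor of at most $m-1$, and the comparison of ordered eigenvalues by a factor of at most $K_{m-1}$. Neither factor can be reduced.

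Two questions remain open. Inequality (3.2) holds for $k=m$, but we have not determined its best constant in that case for $m\ge3$. We also do not know the exact largest value of $\sigma_1(A_J)$, for positive semidefinite $A$, when unequal multivariate eigenvalues are prescribed.

## References

1. Y. Bilu and N. Linial, *Lifts, discrepancy and nearly optimal spectral gap*, Combinatorica **26** (2006), pp. 495–519.
2. B. Bollobás and V. Nikiforov, *Hermitian matrices and graphs: singular values and discrepancy*, Discrete Math. **285** (2004), pp. 17–32.
3. M. T. Chu and J. L. Watterson, *On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method*, SIAM J. Sci. Comput. **14** (1993), pp. 1089–1106.
4. M. Hanafi and J. M. F. ten Berge, *Global optimality of the successive Maxbet algorithm*, Psychometrika **68** (2003), pp. 97–103.
5. P. Horst, *Relations among m sets of measures*, Psychometrika **26** (1961), pp. 129–149.
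6. H. Hotelling, *Relations between two sets of variates*, Biometrika **28** (1936), pp. 321–377.
7. V. F. Lev, *The largest eigenvalue and bi-average degree of a graph*, arXiv:1106.0811, 2011.
8. Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. **9** (1998), pp. 141–160.
9. J. Rupnik, P. Skraba, J. Shawe-Taylor and S. Guettes, *A comparison of relaxations of multiset canonical correlation analysis and applications*, arXiv:1302.0974, 2013.
10. H. Wang and Y. Xia, *Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres*, arXiv:2612.34824, 2026.
11. J.-H. Won, H. Zhou and K. Lange, *Orthogonal trace-sum maximization: applications, local algorithms, and global optimality*, SIAM J. Matrix Anal. Appl. **42** (2021), pp. 859–882.
12. Y. Yuan, *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming **47** (1990), pp. 53–63.
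13. L.-H. Zhang and M. T. Chu, *Computing absolute maximum correlation*, IMA J. Numer. Anal. **32** (2012), pp. 163–184. Numbered statements are cited from the preprint version.
14. L.-H. Zhang, L.-Z. Liao and L.-M. Sun, *Towards the global solution of the maximal correlation problem*, J. Global Optim. **49** (2011), pp. 91–107.
15. L.-H. Zhang and L.-Z. Liao, *An alternating variable method for the maximal correlation problem*, J. Global Optim. **54** (2012), pp. 199–218.
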